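# Sharp Asymptotics for the Dimension of Regular Function Classes with a Farkas Lemma for m Inequalities

Claude

*Autonomous unpublished manuscript*

We study how large a linear class $H$ of functions of $n$ variables can be if Farkas' lemma holds for every system of $m$ inequalities from $H$. The class is assumed to be regular at one point, which covers all twice differentiable classes containing the affine functions and $\|x\|^2$. For each fixed $m\ge4$ the largest dimension is $n^2/(8\lceil (m-1)/4\rceil^2)+O(n)$. For $m=4q+1$ and all sufficiently large $n$ it is exactly $n+1+p(2p-1)$, where $p=\lfloor n/4q\rfloor$, and it is attained by quadratic functions of a quaternion matrix. We draw consequences for duality gaps, spaces of symmetric matrices with a multiple least eigenvalue, and tight embeddings.

*Keywords:* Abstract convexity, Farkas' lemma, S-lemma, hidden convexity, eigenvalue multiplicity.

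*Mathematics Subject Classification:* 52A01, 90C26, 15A18, 53C42

## 1. Introduction

Rubinov, Glover and Jeyakumar [15] expressed the solvability of inequality systems through the $H$-convex hull of a class $H$ of elementary functions. They identified the main obstacle to applications: this hull has to be described by ordinary convex hulls and cones. Their third open question concerns the quadratics $a\|x\|^2+\langle \ell,x\rangle+c$, which span only $n+2$ dimensions and yet generate all lower semicontinuous functions on a compact set. This suggests asking how much larger a class can be while its hulls keep the ordinary description. For hulls of $m$ functions, that description is equivalent to Farkas' lemma for $m$ inequalities.

Several large classes are known. The S-lemma [14] gives $m=2$ for all quadratic functions, a class of dimension about $n^2/2$. Its complex form [6] gives $m=3$ in dimension about $n^2/4$, and its quaternion form gives $m=5$ in dimension about $n^2/8$. For arbitrary $m$ there is Beck's quadratic matrix programming [4], which rests on the rank reduction of Barvinok [3] and Pataki [13]. Jeyakumar and Li [10] and Wang and Kılınç-Karzan [19] obtained further exact relaxations from multiple eigenvalues. These results all give sufficient conditions.

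The closest necessary condition we know comes from differential geometry. Kuiper proved that a smooth tight $n$-manifold spans at most $n(n+3)/2$ dimensions (see [2, 11]). His argument adapts to our setting, but the resulting bound does not decrease with $m$.

We find the sharp leading term for every $m$. Put

$$c_1=\frac12,\qquad c_2=\frac14,\qquad c_r=\frac1{8\lceil r/4\rceil^2}\quad(r\ge3).\tag{1.1}$$

Among classes with one regular point (Definition 2.3), quadratic or not, the largest dimension is $c_{m-1}n^2+O(n)$ for fixed $m$. The three S-lemmas suggest the coefficient $1/(2(m-1))$, but this is correct only for $m=2,3,5$. The true coefficient decays like $2/m^2$. When $m\equiv1\pmod 4$ and $n$ is large we obtain the exact maximum.

The Hessians of such a class have a multiple least eigenvalue. The difficulty is that multiple eigenvalues need not come from a tensor product structure, as the failure of Kippenhahn's conjecture shows [12]. We degenerate the space of Hessians to a block space whose entries are conformal maps. A single entry can have large dimension, but we show that entries between blocks of one size have average dimension at most four, up to a small error.

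Section 2 contains the definitions and the two main theorems, and Section 3 gives the examples. The reduction to block spaces is made in Section 4, and the estimate for conformal maps is proved in Section 5. Section 6 completes the proofs. Applications and open questions follow in Sections 7 and 8.

## 2. H-convex Hulls and the Farkas Property

Throughout, $H$ is a linear space of real functions on a set $Z$ that contains the constants, $H_+$ is its cone of nonnegative functions, and $m\ge2$. As in [15], the *$H$-convex hull* of $U\subseteq H$ is

$$\mathrm{co}_H^Z\,U=\{h\in H:\ h(z)\le\sup_{u\in U}u(z)\text{ for all }z\in Z\}.$$

**Definition 2.1.** The class $H$ has the *Farkas property* $(F_m)$ if, for all $h_1,\dots,h_m\in H$, either the system $h_i(z)<0$ $(1\le i\le m)$ has a solution in $Z$, or some convex combination of the $h_i$ lies in $H_+$.

This property passes to smaller $m$ and to subspaces containing the constants.

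**Proposition 2.2.** *The following are equivalent.*

(i) *$H$ has $(F_m)$.*

(ii) *$\mathrm{co}_H^Z\,U=\mathrm{co}\,U-H_+$ whenever $1\le|U|\le m$.*

(iii) *Let $f,g_1,\dots,g_{m-1}\in H$, with the $g_i$ all negative at some point. If $f\ge0$ wherever all $g_i\le0$, then $f+\sum\lambda_ig_i\in H_+$ for some $\lambda_i\ge0$.*

**Proof.** We have $h\in\mathrm{co}_H^Z\{u_1,\dots,u_m\}$ exactly when the system $u_i-h<0$ is unsolvable. Hence (i) and (ii) are equivalent. To obtain (iii), apply (i) to $f,g_1,\dots,g_{m-1}$. Strict feasibility makes the coefficient of $f$ positive.

Assume (iii), and let $h_1<0,\dots,h_j<0$ be a minimal unsolvable system with $j\le m$. If $j=1$ then $h_1\in H_+$. Otherwise (iii) applies to $f=h_j$ and $g_i=h_i+\epsilon$ $(i<j)$ for small $\epsilon>0$. It yields a convex combination of the $h_i$ that is at least $-\epsilon$. Let $\epsilon\to0$. □

**Definition 2.3.** Let $Z$ be a topological space. A point $x_0$ is *regular of order $n$* for $H$ if there are $y_1,\dots,y_n,h_0\in H$ with the following properties.

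(a) $y=(y_1,\dots,y_n)$ maps a neighbourhood of $x_0$ homeomorphically onto a neighbourhood of $y(x_0)=0$ in $\mathbb R^n$.

(b) Every $h\in H$ has an expansion $h=c+\langle\ell,y\rangle+\langle Ay,y\rangle+o(\|y\|^2)$ at $x_0$, with $A$ symmetric.

(c) $h_0=\langle A_0y,y\rangle+o(\|y\|^2)$ with $A_0$ positive definite, and $h_0$ has a positive lower bound outside each neighbourhood of $x_0$.

For example, let $Z\subseteq\mathbb R^n$ and let $H$ contain the affine functions and $\|x\|^2$. Then every interior point at which the members of $H$ have second order expansions is regular.

Let $D(n,m)$ be the supremum of $\dim H$ over all classes that have $(F_m)$ and a regular point of order $n$.

**Theorem 2.4.** *For $m\ge2$ and $n\ge m+2$,*

$$c_{m-1}n^2\le D(n,m)\le c_{m-1}n^2+6(m-1)^{12}n.$$

**Theorem 2.5.** *For each $q\ge1$ there is $n_0(q)$ such that, for all $n\ge n_0(q)$,*

$$D(n,4q+1)=n+1+p(2p-1),\qquad p=\lfloor n/4q\rfloor .$$

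## 3. Examples of Classes with the Farkas Property

**Example 3.1.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. Put $\delta=\dim_{\mathbb R}\mathbb F$ and $s=\delta q$, and let $n=sp+t$ with $p\ge1$ and $0\le t<s$. On $\mathbb R^n=\mathbb F^{p\times q}\times\mathbb R^t$ consider the functions

$$h(X,z)=c+\ell(X,z)+\operatorname{Re}\operatorname{tr}(AXX^*)+a_{11}\|z\|^2,$$

where $\ell$ is real linear and $A=(a_{ij})$ is Hermitian over $\mathbb F$. This class contains the affine functions and the squared norm. Its dimension is

$$n+1+p+\delta p(p-1)/2.\tag{3.1}$$

The next proof is a form of the rank reduction used in [3, 4, 13].

**Proposition 3.2.** *The class of Example 3.1 has $(F_{s+1})$.*

**Proof.** Suppose that no convex combination of $h_1,\dots,h_{s+1}$ is nonnegative. By separation, some finitely supported probability measure gives every $h_i$ a negative mean.

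Let $(X,z)$ be its barycentre. Let $Y$ be the mean of the matrix variable times its adjoint, with the variance of the vector variable added to the $(1,1)$ entry. Then $Y\succeq XX^*$, and all the numbers

$$\hat h_i(X,Y)=c_i+\ell_i(X,z)+\operatorname{Re}\operatorname{tr}(A_iY)+(A_i)_{11}\|z\|^2$$

are negative. Keeping $z$ fixed, choose a pair $(X,Y)$ with these two properties for which $Y-XX^*$ has least rank. If the rank is zero, $(X,z)$ solves the system.

Otherwise write $Y-XX^*=Y_0+aa^*$, with $Y_0\succeq0$ of smaller rank. For $(\xi,\theta)\in\mathbb F^q\times\mathbb R$ put

$$X'=X+a\xi^*,\qquad Y'=Y+a\xi^*X^*+X\xi a^*+\theta aa^*.$$

Then $Y'-X'X'^*=Y_0+(1+\theta-\|\xi\|^2)aa^*$. The increments of the $\hat h_i$ define a linear map from $\mathbb R^{s+1}$ to itself.

If this map is singular, its kernel meets the paraboloid $\theta=\|\xi\|^2-1$. If it is invertible, the cone on which all increments are nonpositive has interior. That cone then contains a ray with $\xi\ne0$, which meets the paraboloid. In both cases the rank can be lowered, a contradiction. □

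**Example 3.3.** Some regularity is needed for a bound. Let $H$ consist of the affine functions on the $(m-1)$-skeleton of an $N$-simplex. Suppose $h_1,\dots,h_m$ are negative at a point of the simplex. Fix the values of the first $m-1$ and minimize the last. The minimum is attained on the skeleton. Hence $H$ has $(F_m)$, although $N$ is arbitrary.

## 4. Reduction to Block Spaces of Symmetric Matrices

**Definition 4.1.** A linear space $Q$ of real symmetric matrices is *$r$-degenerate* if it contains a positive definite matrix and each singular positive semidefinite member has a kernel of dimension at least $r$.

The notion is invariant under congruence. No member $A$ of such a space has between $1$ and $r-1$ negative eigenvalues. Indeed, suppose $A$ has a negative eigenvalue. Add the least multiple of a positive definite member that makes it semidefinite. Then $A$ is negative definite on the kernel of the sum.

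The injectivity step in the next proof follows Kuiper's argument.

**Proposition 4.2.** *Let $H$ have $(F_{r+1})$ and a regular point of order $n$. Then $\dim H=n+1+\dim Q$ for an $r$-degenerate space $Q$ of $n\times n$ matrices.*

**Proof.** Let $N$ consist of the $h\in H$ of the form $\langle Ay,y\rangle+o(\|y\|^2)$. It has codimension $n+1$. We claim that such an $h$ is nonnegative on $Z$ if $A$ has only $j<r$ nonpositive eigenvalues.

Let $\bar y$ denote the $j$ coordinates along the corresponding eigenvectors. For large $M$, there is a neighbourhood $V$ of $x_0$ on which $h+M\|\bar y\|^2\ge0$ and $\|\bar y\|\le1$. Choose linear forms $\ell_0,\dots,\ell_j$ on $\mathbb R^j$ with $\max_i\ell_i(a)\ge M\|a\|$. Choose $\epsilon>0$ with $h_0\ge\epsilon$ outside $V$. The $j+2\le r+1$ functions

$$h+\ell_0(\bar y),\ \dots,\ h+\ell_j(\bar y),\ h_0-\epsilon\tag{4.1}$$

are never all negative, so a convex combination of them is nonnegative.

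Suppose $h(z)<0$. For small $t>0$ take $z_t$ near $x_0$ with $y(z_t)=-t\,y(z)$. The functional $f\mapsto f(z_t)+tf(z)$ is nonnegative on $H_+$ and vanishes on each $y_i$. Its values at $h$ and $h_0-\epsilon$ are $th(z)+O(t^2)$ and $-\epsilon+O(t)$. It is therefore negative on all of (4.1). This contradiction proves the claim.

Let $Q$ be the image of $N$ under $h\mapsto A$. If $A=0$, the claim gives $h_0+th\ge0$ for all real $t$, so $h=0$. Thus $\dim Q=\dim N$.

If $A\in Q$ were positive semidefinite with a kernel of dimension between $1$ and $r-1$, the claim would give $h-\epsilon h_0\ge0$ for small $\epsilon>0$. This is false near $x_0$. □

For an orthogonal decomposition $\mathbb R^n=\bigoplus W_i$, put $n_i=\dim W_i$ and let $\Pi_i$ be the projections. We say that $Q$ is *split* if it contains every $\Pi_i$ and is the direct sum of its block components, where the $(i,j)$ and $(j,i)$ blocks count as one component.

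We then write $Q_{ji}\subseteq\operatorname{Hom}(W_i,W_j)$ for the space of $(j,i)$ blocks. For a set $J$ of indices, $Q_J$ is the part of $Q$ acting on $W_J=\bigoplus_{j\in J}W_j$, and $Q_{Ji}=\bigoplus_{j\in J}Q_{ji}$.

**Proposition 4.3.** *Every $r$-degenerate space can be replaced by a split one, of the same dimension and matrix size, such that:*

(a) *$n_i\ge r$ and $Q_{ii}=\mathbb RI$ for all $i$;*

(b) *$Q_J$ is $(\min_{j\in J}n_j)$-degenerate for every nonempty $J$.*

We call such a space *reduced*.

**Proof.** Consider all split $r$-degenerate spaces of the given dimension and size, together with their decompositions. One exists, since after a congruence we may use a single block. Let $a_s$ be the number of blocks of size $s$, and make a choice for which $(a_1,a_2,\dots)$ is lexicographically largest. The matrix $I-\Pi_i$ shows that $n_i\ge r$.

Suppose $A\in Q_J$ is positive semidefinite and its kernel $E\subset W_J$ satisfies $0<\dim E<\min_{j\in J}n_j$. Let $E'=W_J\ominus E$. Let $g_t$ multiply $E'$ by $t$ and fix its orthogonal complement. As $t\to0$, the spaces $g_tQg_t$ converge to the space $Q^0$ spanned by the lowest order terms. It has the same dimension as $Q$ and is invariant under congruence by each $g_t$.

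Congruences that rescale $W_J$, or a block $W_j$ with $j\notin J$, preserve $Q$ and commute with $g_t$. So $Q^0$ is invariant under independent rescalings of $E$, $E'$ and these $W_j$. Distinct block components have distinct weights, so $Q^0$ is their direct sum. It contains $\Pi_j$ for $j\notin J$, the projection onto $E$, and $A$. A congruence on $E'$ turns $A$ into the projection onto $E'$, and so makes $Q^0$ split.

The space $Q^0$ is also $r$-degenerate. Otherwise, subtracting a small positive definite member from an offending one would give an invertible matrix with between $1$ and $r-1$ negative eigenvalues. Nearby members of $g_tQg_t$ would have the same signature, which is impossible.

We have replaced the blocks in $J$ by $E$ and $E'$. This increases $(a_s)$ lexicographically, a contradiction. Hence (b) holds. For $J=\{i\}$ it says that every member of $Q_{ii}$ has a single eigenvalue. □

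A linear map $x$ between Euclidean spaces is *conformal* if $x^Tx$ is scalar. The zero map is allowed.

**Lemma 4.4.** *Let $Q$ be reduced and $n_i=s$. Let $J\not\ni i$ index blocks of size at least $s$, and let $G\in Q_J$ be positive definite.*

(a) *For $x\in Q_{Ji}$, the matrix $x^TG^{-1}x$ is scalar. In particular, $x$ is conformal.*

(b) *If also $l\notin J\cup\{i\}$, $n_l=s$ and $y\in Q_{Jl}$, then $x^TG^{-1}y$ is conformal.*

**Proof.** Let $\lambda$ be the largest eigenvalue of $x^TG^{-1}x$. The matrix $\begin{pmatrix}\lambda I&x^T\\x&G\end{pmatrix}$ is positive semidefinite, and its nullity is the multiplicity of $\lambda$. This is at least $s$, which proves (a).

For (b), put $C=x^TG^{-1}y$ and let $\mu$ be its operator norm. By (a),

$$\begin{pmatrix}x^TG^{-1}x+\mu I&0&x^T\\0&y^TG^{-1}y+\mu I&y^T\\x&y&G\end{pmatrix}\in Q_{J\cup\{i,l\}}.$$

The Schur complement of $G$ is $\begin{pmatrix}\mu I&-C\\-C^T&\mu I\end{pmatrix}$, which is positive semidefinite and singular. Its nullity is at least $s$, so all singular values of $C$ equal $\mu$. □

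## 5. Families of Conformal Maps

A *conformal space* is a linear space $\mathcal B$ of conformal maps $W\to U$. In this section all domains have dimension $s$, and $\delta=\delta(s)=\gcd(s,4)$.

The formula $x^Tx=\|x\|^2I$ defines a Euclidean norm on $\mathcal B$. For each unit vector $w$, the map $x\mapsto xw$ is an isometry. In particular $\dim\mathcal B\le\dim U$.

We use one case of the Hurwitz–Radon theorem [16]: a conformal space of $s\times s$ matrices has dimension at most $\delta(s)$ unless $8\mid s$.

**Theorem 5.1.** *Let $\mathcal B_1,\dots,\mathcal B_k$ be conformal spaces of maps from $s$-dimensional spaces into a common space of dimension $u$. Suppose that $x^Ty$ is conformal whenever $x\in\mathcal B_i$, $y\in\mathcal B_l$ and $i\ne l$. Then*

$$\sum_i\dim\mathcal B_i\le\frac{\delta(s)}s\,ku+2s^6k+su.$$

The proof needs three lemmas about a pair of conformal spaces $\mathcal B,\mathcal B'$ with a common target. Their *products* are the maps $x^Ty$ with $x\in\mathcal B$ and $y\in\mathcal B'$.

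Let $U(\mathcal B)$ be the span of the images of the members of $\mathcal B$, and let $P(\mathcal B)$ be the projection onto it. For an orthonormal basis $(x_a)$ of $\mathcal B$ put $A(\mathcal B)=\sum x_ax_a^T$. For a unit vector $w$, the projection onto $\mathcal Bw$ is $\Pi_w=\sum x_aww^Tx_a^T$, and its mean over $w$ is $A(\mathcal B)/s$. Thus

$$0\preceq A(\mathcal B)\preceq sP(\mathcal B),\qquad \operatorname{tr}A(\mathcal B)=s\dim\mathcal B.\tag{5.1}$$

Call two maps $C,C'$ *compatible* if $C^TC'+C'^TC$ is scalar. This condition is linear in each map, and it holds when $C$, $C'$ and $C+C'$ are conformal.

**Lemma 5.2.** *Suppose all products of $\mathcal B,\mathcal B'$ are conformal. Then these spaces have subspaces, each of codimension at most $s^3$, whose products span a conformal space.*

**Proof.** Choose at most $s^2$ products $x_a^Ty_a$ that span all the products. Impose the conditions $x^Ty_a=0$ and $x_a^Ty=0$ for every $a$. Each condition has codimension at most $s$, since the corresponding linear map takes its values in a conformal space.

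For such $x$ and $y$ we have $(x+x_a)^T(y+y_a)=x^Ty+x_a^Ty_a$. So $x^Ty$ is compatible with each $x_a^Ty_a$, and hence with every product. □

**Lemma 5.3.** *If the products lie in a conformal space of dimension $\nu$, then*

$$\operatorname{tr}A(\mathcal B)A(\mathcal B')\le\nu\operatorname{tr}P(\mathcal B)A(\mathcal B').$$

**Proof.** Let $E_1,\dots,E_\nu$ be an orthonormal basis of that space, and let $y\in\mathcal B'$. The range of $y^T\Pi_wy$ lies in the span of the orthonormal vectors $E_\alpha^Tw$. Since $\Pi_w\preceq P(\mathcal B)$,

$$\operatorname{tr}y^T\Pi_wy\le\sum_\alpha\langle y^TP(\mathcal B)y\,E_\alpha^Tw,\,E_\alpha^Tw\rangle.$$

Average over $w$, and sum over an orthonormal basis of $\mathcal B'$. □

This estimate is too weak when $\nu\ge5$. In that case a fifth generator forces a cancellation. We exploit it by the fourth moment method for noncommutative Khintchine inequalities [9], combined with a regularized form of operator scaling [8].

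**Lemma 5.4.** *Suppose the products lie in a conformal space of dimension $\nu\ge5$, and let $\rho=\operatorname{rank}P(\mathcal B)P(\mathcal B')$. Then there are subspaces $\mathcal B_0\subseteq\mathcal B$ and $\mathcal B_0'\subseteq\mathcal B'$ with $U(\mathcal B_0)\perp U(\mathcal B_0')$ and*

$$\operatorname{codim}\mathcal B_0+\operatorname{codim}\mathcal B_0'\le(3-2/s)\rho/s.$$

**Proof.** Take $E_\alpha$ as above. These are orthogonal matrices, and for $\alpha\ne\beta$ both $E_\alpha E_\beta^T$ and $E_\alpha^TE_\beta$ are skew. With Kronecker symbols,

$$\tfrac1s\operatorname{tr}E_\alpha E_\beta^TE_\gamma E_\lambda^T=\delta_{\alpha\beta}\delta_{\gamma\lambda}-\delta_{\alpha\gamma}\delta_{\beta\lambda}+\delta_{\alpha\lambda}\delta_{\beta\gamma}.\tag{5.2}$$

If an index repeats, this follows directly from the relations. If the indices are distinct, choose a fifth index $\kappa$. The product anticommutes with $E_\alpha E_\kappa^T$, so its trace is zero.

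For real matrices $L_\alpha$ of a common size, put

$$L=\sum L_\alpha\otimes E_\alpha,\qquad R=\sum L_\alpha L_\alpha^T,\qquad R'=\sum L_\alpha^TL_\alpha.$$

Then $\operatorname{tr}LL^T=s\operatorname{tr}R=s\operatorname{tr}R'$. We have $-\operatorname{tr}(M^2)\le\operatorname{tr}MM^T$ for every square $M$. Applying this to $M=L_\alpha L_\beta^T$ with $\alpha\ne\beta$, and using (5.2), we get

$$\begin{aligned}\tfrac1s\operatorname{tr}\big((LL^T)^2\big)&=\operatorname{tr}R^2+\operatorname{tr}R'^2-\sum_{\alpha,\beta}\operatorname{tr}\big((L_\alpha L_\beta^T)^2\big)\\&\le\operatorname{tr}R^2+2\operatorname{tr}R'^2-2\sum_\alpha\operatorname{tr}\big((L_\alpha L_\alpha^T)^2\big)\\&\le(1-2/\nu)\operatorname{tr}R^2+2\operatorname{tr}R'^2.\end{aligned}$$

Now $(\operatorname{tr}LL^T)^2\le\operatorname{rank}L\cdot\operatorname{tr}((LL^T)^2)$ and $\nu\le s$. Hence

$$R\preceq I,\ R'\preceq I\ \Longrightarrow\ \operatorname{tr}R\le(3-2/s)\operatorname{rank}L/s.\tag{5.3}$$

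In orthonormal bases of $\mathcal B$ and $\mathcal B'$, write $x_a^Ty_b=\sum_\alpha(K_\alpha)_{ab}E_\alpha$. The matrix $\sum K_\alpha\otimes E_\alpha$ has rank $\rho$. For $\epsilon>0$, Brouwer's theorem on the set $0\preceq X,Y\preceq I/\epsilon$ gives a solution of

$$X=\Big(\epsilon I+\sum K_\alpha YK_\alpha^T\Big)^{-1},\qquad Y=\Big(\epsilon I+\sum K_\alpha^TXK_\alpha\Big)^{-1}.$$

For $L_\alpha=X^{1/2}K_\alpha Y^{1/2}$ we have $R=I-\epsilon X$, $R'=I-\epsilon Y$ and $\operatorname{rank}L=\rho$. So (5.3) applies.

Let $(e_a)$ and $(f_b)$ be orthonormal eigenbases of $X$ and $Y$, with eigenvalues $\xi_a$ and $\eta_b$. The nonnegative numbers

$$\omega_{ab}=\xi_a\eta_b\sum_\alpha\langle e_a,K_\alpha f_b\rangle^2$$

have row sums $1-\epsilon\xi_a$, column sums $1-\epsilon\eta_b$, and total $\operatorname{tr}R$.

Let $\epsilon\to0$ along a sequence for which the bases converge and all $\epsilon\xi_a$ and $\eta_b/\epsilon$ converge in $[0,\infty]$. Put

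$$\Lambda=\{a:\epsilon\xi_a\to0\},\qquad\Lambda'=\{b:\lim\eta_b/\epsilon<\infty\}.$$

The rows in $\Lambda$ and the columns in $\Lambda'$ have sums tending to $1$. On their intersection $\xi_a\eta_b\to0$, so $\omega_{ab}\to0$. Therefore $|\Lambda|+|\Lambda'|\le(3-2/s)\rho/s$.

If $a\notin\Lambda$ and $b\notin\Lambda'$, then $\xi_a\eta_b\to\infty$ while $\omega_{ab}\le1$. The limit vectors thus satisfy $\langle e_a,K_\alpha f_b\rangle=0$ for all $\alpha$. Their spans are the required subspaces. □

**Proof of Theorem 5.1.** Put $\theta=3\delta/4$. Choose a subspace $\mathcal G_i\subseteq\mathcal B_i$ that maximizes $s\dim\mathcal G-\theta\dim U(\mathcal G)$, and write $A_i=A(\mathcal G_i)$, $P_i=P(\mathcal G_i)$. Comparison with $\mathcal B_i$ gives

$$s\dim\mathcal B_i\le\operatorname{tr}A_i+\theta(u-\operatorname{tr}P_i).\tag{5.4}$$

Comparison with smaller subspaces shows that passing to codimension $t$ in $\mathcal G_i$ lowers $\dim U(\mathcal G_i)$ by at most $st/\theta$.

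We claim that for $i\ne l$,

$$\operatorname{tr}A_iA_l\le\delta\operatorname{tr}P_iA_l+2s^7.\tag{5.5}$$

Apply Lemma 5.2 to $\mathcal G_i,\mathcal G_l$, and let $\nu$ be the dimension of the resulting conformal space. By (5.1), passing to the two subspaces lowers $\operatorname{tr}A_iA_l$ by at most $2s^5$. If $\nu\le\delta$, Lemma 5.3 now gives (5.5).

If $\nu>\delta$, then $8\mid s$, so $\theta=3$ and $\nu\ge5$. Let $\rho=\operatorname{rank}P_iP_l$. Lemma 5.4 gives subspaces of $\mathcal G_i,\mathcal G_l$ with orthogonal images and total codimension at most $2s^3+(3-2/s)\rho/s$. The rank $\rho$ is at most the total codimension of their image spans in $U(\mathcal G_i)$ and $U(\mathcal G_l)$. Hence

$$\rho\le\tfrac s3\big(2s^3+(3-2/s)\rho/s\big),$$

that is, $\rho\le s^5$. By (5.1), $\operatorname{tr}A_iA_l\le s^2\rho\le s^7$. This proves (5.5).

Put $A=\sum A_i$ and $P=\sum P_i$. Since $\operatorname{tr}A_i^2\le s^2u$, summing (5.5) gives

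$$\operatorname{tr}A(A-\delta P)\le2s^7k^2+s^2ku.$$

For real $a$ and $0\le t\le k$,

$$a-\theta t-\frac{\delta k}4\le\frac{a(a-\delta t)}{\delta k}.$$

Indeed, the difference of the two sides is affine in $t$. It equals $(a-\delta k/2)^2/(\delta k)$ at $t=0$ and $(a-\delta k)^2/(\delta k)$ at $t=k$.

Apply this to the diagonal entries of $A$ and $P$ in an eigenbasis of $A$. We obtain

$$\operatorname{tr}A-\theta\operatorname{tr}P\le\delta ku/4+2s^7k+s^2u.$$

Summing (5.4) over $i$ completes the proof. □

## 6. Proofs of the Dimension Theorems

### 6.1. Arbitrary m

For $s\ge r$ we have

$$\frac{\delta(s)}{2s^2}\le c_r.\tag{6.1}$$

This is clear for $r\le2$. For $r\ge3$ put $q=\lceil r/4\rceil$. Then $s\ge2q$, $s\ge3q$ or $s\ge4q$ according as $\delta(s)=1$, $2$ or $4$, and each case gives (6.1).

**Proposition 6.1.** *An $r$-degenerate space of $n\times n$ matrices has dimension at most $c_rn^2+4r^{12}n$.*

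**Proof.** We may assume that $Q$ is reduced. Put $d_{ij}=\dim Q_{ij}$ for $i\ne j$, and $d_{ii}=0$. Let $N_s$ be the total size of the blocks of size $s$, and $M_s$ the total size of the larger blocks. Let $e_s$ be the sum of $d_{ij}$ over unordered pairs of blocks of size $s$. Let $e_s'$ be the sum over pairs consisting of a block of size $s$ and a larger block.

For each block $i$ of size $s$, take $\mathcal B_i=\bigoplus Q_{ji}$, where $j\ne i$ ranges over the blocks of size at least $s$. A product from $\mathcal B_i$ and $\mathcal B_l$ involves only blocks $j\notin\{i,l\}$. So Lemma 4.4 shows that Theorem 5.1 applies. It also applies when only the blocks larger than $s$ are used. The two applications give

$$2e_s+e_s'\le\frac{\delta(s)}{s^2}N_s(N_s+M_s)+3s^5n,\qquad e_s'\le\frac{\delta(s)}{s^2}N_sM_s+3s^5n.$$

Averaging them, we find

$$e_s+e_s'\le\frac{\delta(s)}{2s^2}\big(M_{s-1}^2-M_s^2\big)+3s^5n.\tag{6.2}$$

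The number $S=1/(2c_r)$ is an integer with $r\le S\le r^2$. For two blocks larger than $S$, Lemma 4.4(a) gives $d_{ij}\le\max(n_i,n_j)\le n_in_j/S$. These pairs contribute at most $M_S^2/(2S)=c_rM_S^2$.

Now sum (6.2) over $r\le s\le S$, using (6.1). The diagonal blocks contribute at most $n$. Hence $\dim Q\le c_rn^2+(3S^6+1)n$. □

**Proof of Theorem 2.4.** Put $r=m-1$. The upper bound follows from Propositions 4.2 and 6.1.

For the lower bound use Example 3.1, with $(\mathbb F,q)$ equal to $(\mathbb R,1)$ if $r=1$, to $(\mathbb C,1)$ if $r=2$, and to $(\mathbb H,\lceil r/4\rceil)$ otherwise. Then $r\le s\le n$ and $c_r=\delta/(2s^2)$. With $\phi=t/s$, the dimension (3.1) exceeds $c_rn^2$ by

$$1+p(s+1-\delta/2-\delta\phi)+\phi(s-\delta\phi/2).$$

This is positive, because $\delta\le4$ and $\delta\phi\le s-1$. □

When $s\mid n$ the excess is at least $3n/4$. So the error term in Theorem 2.4 cannot be replaced by $o(n)$.

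### 6.2. The case m = 4q + 1

**Proof of Theorem 2.5.** Put $s=4q$ and $g(n)=p(2p-1)$, where $p=\lfloor n/s\rfloor$. By Example 3.1 and Section 4, it suffices to exclude a reduced $s$-degenerate space with $\dim Q>g(n)$ and $n$ large. We follow the pattern of the stability method in extremal graph theory [17]. Implied constants depend only on $s$.

Call a block *small* if its size is $s$, and *big* otherwise. Let $k$ be the number of small blocks, $J$ the set of big blocks, and $M$ their total size.

*Step 1: Minimum degree.* The space $Q_J$ is $(s+1)$-degenerate if $J\ne\emptyset$, and $c_{s+1}<c_s$. By Proposition 6.1,

$$\dim Q_J\le c_{s+1}M^2+O(M)\le g(M)+O(1).\tag{6.3}$$

With (6.2) this gives $\dim Q\le c_sn^2-(c_s-c_{s+1})M^2+O(n)$. Since $g(n)=c_sn^2+O(n)$, we get $M=O(\sqrt n)$, and $k\sim n/s$.

Suppose a small block $i$ has $\sum_{j\text{ small}}d_{ij}<(4-1/s)k$. Deleting it leaves a reduced space and lowers the dimension by at most $1+(4-1/s)k+M$. Meanwhile $g$ drops by $4p-3\ge4k-3$. So the excess $\dim Q-g(n)$ grows by at least $k/(2s)$. The excess is always $O(n)$, so only boundedly many deletions can occur. We may therefore assume

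$$\sum_{j\text{ small}}d_{ij}\ge(4-1/s)k\quad\text{for every small }i.\tag{6.4}$$

*Step 2: Quaternion algebras.* Fix distinct small blocks $i,l$. For each other small block $j$, let $\mathcal C_j$ be the span of the products of $Q_{ji}$ and $Q_{jl}$. Let $\mathcal C_*$ be the span of all $x^TG^{-1}y$ with $x\in Q_{Ji}$, $y\in Q_{Jl}$ and $G\in Q_J$ positive definite. Differentiation at $G=I$ shows that $\mathcal C_*$ contains $x^TGy$ for every $G\in Q_J$. By Lemma 4.4(b), any two of these spaces with different labels are compatible.

Call the pair $i,l$ *good* if more than $s^2$ small blocks $j$ have $d_{ij}\ge3$ and $d_{lj}\ge3$. All the spaces lie in a space of dimension $s^2$. So for a good pair, one such $\mathcal C_j$ lies in the sum of the others. It is then compatible with itself, and hence conformal.

Identify $W_i$ and $W_l$ with $W_j$ through isometries in $Q_{ji}$ and $Q_{jl}$. Both spaces then contain $I$, are spanned by $I$ and skew maps, and lie in $\mathcal C_j$. Choose orthonormal skew elements $a\in Q_{ji}$ and $b\in Q_{jl}$. Then $a^2=b^2=-I$ and $ab=-ba$, so

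$$\mathbb H_{il}=\operatorname{span}\{I,a,b,ab\}\subseteq\mathcal C_j$$

is a quaternion algebra.

A map that is compatible with $\mathbb H_{il}$ and trace-orthogonal to it is skew and anticommutes with $a$, $b$ and $ab$. Since it anticommutes with $a$ and $b$, it also commutes with $ab$, so it is zero. Thus for a good pair, $\mathcal C_*$ and all the $\mathcal C_{j'}$ lie in the four-dimensional space $\mathbb H_{il}$.

*Step 3: Entries between small blocks.* Suppose $d_{ij}\ge5$ for small $i,j$. Among the small blocks put

$$N=\{j':d_{ij'}\ge3\},\qquad N'=\{l\ne i:d_{jl}>0\}.$$

Entries between small blocks have dimension at most $s$, so (6.4) gives $|N|,|N'|\ge k/s$.

For $l\in N'$ the pair $i,l$ is not good, because $\dim\mathcal C_j\ge5$. Hence $\sum_{j'\in N}d_{lj'}\le2|N|+s^3$. Apply Theorem 5.1 to the blocks in $N'$, with the sum of the small blocks outside $N$ as target. Together with (6.4), this gives

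$$(4-1/s)k|N'|\le4|N'|(k-|N|)+2|N||N'|+O(k).$$

This is false for large $k$. So $d_{ij}\le4$ for all small $i,j$.

By (6.4), each small $i$ now has $d_{ij}=4$ for all but at most $k/4$ small $j$. Any three small blocks share at least $k/4$ such $j$. In particular every pair is good.

If $d_{ij}=d_{lj}=4$, then $\mathbb H_{il}=Q_{ji}^Ty$ for an isometry $y\in Q_{jl}$. Using a common $j$ for $i,l,l'$, we see that the quaternion algebra $\mathbb H_i=\mathbb H_{il}\mathbb H_{il}^T$ on $W_i$ does not depend on $l$.

*Step 4: Entries between small and big blocks.* Put $t_j=\lfloor n_j/s\rfloor$ for every block. Fix a big block $j$ and a small block $i$. List bases of all the $Q_{jl}$, with $l\ne i$ small, as $y_1,y_2,\dots$. Identify each $W_l$ with $W_i$ through an isometry in $\mathbb H_{il}$. Then $x\in Q_{ji}$ determines a row $(x^Ty_b)_b$ with entries in $\mathbb H_i$.

Let $\mathcal Z_i$ be the kernel of this map, and let $\tau_i$ be the quaternion dimension of the left span of its image. Then

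$$d_{ij}\le4\tau_i+\dim\mathcal Z_i.$$

The spaces $U(\mathcal Z_i)$ are mutually orthogonal, so $\sum_i\dim\mathcal Z_i\le n_j$.

Choose $x_1,\dots,x_{\tau_i}$ with left independent rows. The matrix $(x_a^Ty_b)$ has a right inverse over $\mathbb H_i$, so its real rank is $s\tau_i$. The images of the $x_a$ therefore span a subspace $V_{ij}\subseteq W_j$ of dimension $s\tau_i$, in which no nonzero vector is orthogonal to all the images of the $y_b$. In particular $\tau_i\le t_j$.

If some $\mathcal Z_l$ contains a nonzero map, its $s$-dimensional image meets every $V_{ij}$ trivially. For $l=i$ this follows from the property just stated, and for $l\ne i$ from orthogonality. In that case $\tau_i\le t_j-1$ for all $i$.

Call $j$ *full* if $\tau_i=t_j$ for at least two small blocks $i$. Since $n_j=O(\sqrt n)$, we conclude that

$$\sum_{i\text{ small}}d_{ij}\le\begin{cases}4kt_j&\text{if }j\text{ is full},\\4k(t_j-1)+4+n_j\le4kt_j-k&\text{otherwise}.\end{cases}\tag{6.5}$$

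If some big block is not full, then (6.3), (6.5) and Step 3 give

$$\dim Q\le(2k^2-k)+4k\lfloor M/s\rfloor-k+g(M)+O(1)=g(n)-k+O(1),$$

a contradiction. So all big blocks are full.

*Step 5: Entries between big blocks.* Let $j\ne j'$ be big. Choose small $i\ne l$ with $\dim V_{ij}=st_j$ and $\dim V_{lj'}=st_{j'}$. Let $(x_a)$ and $(x'_b)$ be the maps that define these subspaces. For $C\in Q_{jj'}$, all the maps $x_a^TCx_b'$ lie in $\mathcal C_*\subseteq\mathbb H_{il}$. If they all vanish, then

$$\operatorname{rank}C\le(n_j-st_j)+(n_{j'}-st_{j'})<\min(n_j,n_{j'}),$$

and Lemma 4.4(a) forces $C=0$. Hence $d_{jj'}\le4t_jt_{j'}$.

Let $T=\sum_jt_j\le p$, where the sum is over all blocks. Combining the last bound with Step 3 and (6.5), we obtain

$$\dim Q\le\sum_j(2t_j^2-t_j)+4\sum_{j<j'}t_jt_{j'}=2T^2-T\le g(n).$$

This contradiction proves the theorem. □

## 7. Applications

### 7.1. Difference convex programs

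**Corollary 7.1.** *Let $r\ge1$, $n\ge r+3$, and let $Z\subseteq\mathbb R^n$ contain an open ball. Let $H$ contain the affine functions and $\|x\|^2$, and let each member of $H$ be a difference of convex functions on that ball. If $\dim H>c_rn^2+6r^{12}n$, then some strictly feasible program*

$$\min f(z)\quad\text{subject to}\quad z\in Z,\ g_1(z)\le0,\dots,g_r(z)\le0,$$

*with $f,g_i\in H$, has a positive Lagrangian duality gap.*

**Proof.** We may assume that $H$ has finite dimension. By Alexandrov's theorem, a convex function has a second order expansion almost everywhere. So $H$ has a regular point, and by Theorem 2.4 it fails $(F_{r+1})$.

The proof of (iii) $\Rightarrow$ (i) in Proposition 2.2 needs only multipliers with $f+\sum\lambda_ig_i\ge-\epsilon$. These would exist if no strictly feasible program had a gap. □

### 7.2. Multiple eigenvalues

Friedland and Loewy [7] asked how large a space of symmetric matrices must be to contain a nonzero member with a multiple extreme eigenvalue. We can treat the case in which every member has one.

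**Corollary 7.2.** *Fix $r$. Consider linear spaces of real symmetric $n\times n$ matrices in which every least eigenvalue has multiplicity at least $r$. Their largest dimension is $c_rn^2+O(n)$. If $4\mid r$ and $n$ is sufficiently large, it equals $p(2p-1)$, where $p=\lfloor n/r\rfloor$.*

**Proof.** Adjoining $I$ makes such a space $r$-degenerate, so Section 6 gives the upper bounds. The quadratic parts in Example 3.1 give the lower bounds. Indeed, each eigenvalue of $A$ occurs $s$ times, and $a_{11}\ge\lambda_{\min}(A)$. □

The restriction to large $n$ is needed. The Hermitian $2\times2$ octonion matrices act on $\mathbb R^{16}$ with eigenvalues of multiplicity at least $8$. They form a space of dimension $10$, whereas $p(2p-1)=6$.

### 7.3. Tight embeddings

A compact set $Z\subset\mathbb R^N$ is *tight* over a field if the Čech homology of its intersection with each closed half-space injects into that of $Z$.

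**Corollary 7.3.** *Let $r\ge1$ and $n\ge r+3$. Let $Z\subset\mathbb R^N$ be a tight closed $C^2$ submanifold of dimension $n$ that lies in no hyperplane. If its reduced homology over the same field vanishes in degrees below $r$, then $N<c_rn^2+6r^{12}n$.*

**Proof.** Let $H$ consist of the affine functions on $Z$, so that $\dim H=N+1$. A point $x_0$ of largest norm is regular, with $h_0(z)=\langle x_0,x_0-z\rangle\ge\|z-x_0\|^2/2$. It remains to verify $(F_{r+1})$. We use an incidence space familiar from the topology of quadratic inequalities [1].

Suppose $h_1,\dots,h_{r+1}$ violate $(F_{r+1})$, and let $\Delta$ be the simplex of weights. For small $\epsilon>0$, the compact set

$$\Omega=\Big\{(\lambda,z)\in\Delta\times Z:\ \sum\lambda_ih_i(z)\le-\epsilon\Big\}$$

projects onto $\Delta$ by a map $\pi$. By tightness, its fibres have zero reduced Čech cohomology in degrees below $r$.

By the Vietoris–Begle theorem [18], $\pi$ induces isomorphisms in those degrees, both over $\Delta$ and over $\partial\Delta$. Thus $\tilde H^{r-1}(\Omega)=0$, while $\pi:\pi^{-1}(\partial\Delta)\to\partial\Delta$ is nontrivial on $\tilde H^{r-1}$.

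Normalizing the vector $(\lambda_i\max(-h_i(z),0))_i$ defines a map $\Omega\to\partial\Delta$, because the $h_i$ are never all negative. Over $\partial\Delta$ this map is linearly homotopic to $\pi$. So a nonzero homomorphism factors through $\tilde H^{r-1}(\Omega)=0$, a contradiction. □

## 8. Conclusion and Open Questions

For classes with a regular point and each fixed $m\ge4$, quadratic functions of a quaternion matrix are asymptotically the largest class in which hulls of $m$ functions have the ordinary description. For $m\equiv1\pmod4$ and large $n$, they attain the maximum exactly. Three questions remain open.

1. Is $D(n,m)$ of order $n+n^2/m^2$ uniformly for $m\le n+1$? Theorem 2.4 gives this only when $m$ is at most a small power of $n$.
2. What is the exact value of $D(n,m)$ for large $n$ when $m\ge4$ and $m\not\equiv1\pmod4$?
3. Suppose $4q\mid n$ and $n$ is large. Is every extremal class in Theorem 2.5 locally that of Example 3.1, up to a change of variables and a positive factor? Our degeneration preserves dimension, but it does not recover the original class.

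## References

[1] A. Agrachev and A. Lerario: Systems of quadratic inequalities, Proceedings of the London Mathematical Society, 105, 622–660, 2012.

[2] T. F. Banchoff and W. Kühnel: Tight submanifolds, smooth and polyhedral, in Tight and Taut Submanifolds, MSRI Publications, 32, 51–118, 1997.

[3] A. I. Barvinok: Problems of distance geometry and convex properties of quadratic maps, Discrete and Computational Geometry, 13, 189–202, 1995.

[4] A. Beck: Quadratic matrix programming, SIAM Journal on Optimization, 17, 1224–1238, 2007.

[5] J. Draisma, H. Kraft and J. Kuttler: Nilpotent subspaces of maximal dimension in semisimple Lie algebras, Compositio Mathematica, 142, 464–476, 2006.

[6] A. L. Fradkov and V. A. Yakubovich: The S-procedure and duality relations in nonconvex problems of quadratic programming, Vestnik Leningrad University, Mathematics, 6, 101–109, 1979.

[7] S. Friedland and R. Loewy: Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, Pacific Journal of Mathematics, 62, 389–399, 1976.

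[8] L. Gurvits: Classical complexity and quantum entanglement, Journal of Computer and System Sciences, 69, 448–484, 2004.

[9] U. Haagerup and M. Musat: On the best constants in noncommutative Khintchine-type inequalities, Journal of Functional Analysis, 250, 588–624, 2007.

[10] V. Jeyakumar and G. Li: Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, Mathematical Programming, 147, 171–206, 2014.

[11] N. H. Kuiper: Tight embeddings and maps. Submanifolds of geometrical class three in $E^N$, in The Chern Symposium 1979, 97–145, Springer-Verlag, 1980.

[12] T. J. Laffey: A counterexample to Kippenhahn's conjecture on Hermitian pencils, Linear Algebra and its Applications, 51, 179–182, 1983.

[13] G. Pataki: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Mathematics of Operations Research, 23, 339–358, 1998.

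[14] I. Pólik and T. Terlaky: A survey of the S-lemma, SIAM Review, 49, 371–418, 2007.

[15] A. M. Rubinov, B. M. Glover and V. Jeyakumar: A general approach to dual characterizations of solvability of inequality systems with applications, Journal of Convex Analysis, 2, 309–344, 1995.

[16] D. B. Shapiro: Compositions of Quadratic Forms, de Gruyter, Berlin, 2000.

[17] M. Simonovits: A method for solving extremal problems in graph theory, stability problems, in Theory of Graphs (Tihany, 1966), 279–319, Academic Press, 1968.

[18] E. H. Spanier: Algebraic Topology, McGraw-Hill, New York, 1966.

[19] A. L. Wang and F. Kılınç-Karzan: On the tightness of SDP relaxations of QCQPs, Mathematical Programming, 193, 33–73, 2022.
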